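\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\def\bx{{\mathbf{x}}} \def\by{{\mathbf{y}}} \def\bz{{\mathbf{z}}}
\def\bv{{\mathbf{v}}} \def\bc{{\mathbf{c}}} \def\bY{{\mathbf{Y}}}
\def\bnu{{\boldsymbol{\nu}}}

\begin{document}

\title{Stochastic-Adversarial Channels: Omniscient Adversaries With Snooping and the Gilbert--Varshamov Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a binary erasure channel BEC($q$), $0<q<1$, or a binary symmetric channel BSC($q$), $0<q<1/2$, attacked by an \textit{omniscient} adversary. He knows the whole codeword, sees the whole noise sequence in advance through a finite memoryless snooping link, and erases or flips up to $pn$ of the $n$ bits. Without noise, this is the open rate-versus-distance problem for binary codes. With noise and any imperfect link, we determine the capacity exactly for all $p$ below a positive threshold that depends on $q$ and the link. With a perfect link, we prove converses that match the Gilbert--Varshamov rate to leading order as $p\to0$. For erasures, the capacity is $1-q-p\log_2(1/p)+O(p)$ at every $q$. For bit-flips, it is $1-h_2(q+2p)+O(p^2)$ whenever $q\geq q_0$, where $q_0<1/2$ is an absolute constant. With a perfect link, both capacities vanish quadratically at their cut-off points, for every $q$. All converses allow stochastic encoding and vanishing error probability.
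\end{abstract}

\section{Introduction}

The capacity of a binary channel with random errors has been known since 1948, while the capacity with worst-case errors is still unknown. The latter is governed by $R^*(\delta)$, the largest asymptotic rate of binary codes with relative distance $\delta$. The Gilbert--Varshamov (GV) bound $R^*(\delta)\geq 1-h_2(\delta)$ \cite{gilbert,varshamov} is often conjectured to be tight. To our knowledge, the available converses \cite{bassalygo,mrrw}, including their recent improvements \cite{ag,barg}, miss it at both ends. As $\delta\to0$, they force a redundancy of about $\frac{\delta}{2}\log_2\frac1\delta$, which is half of the GV value. At $\delta=\frac12-\epsilon$, they allow a rate of order $\epsilon^2\log\frac1\epsilon$, whereas the GV rate has order $\epsilon^2$.

Suresh, Ruzomberka and Love \cite{srl} introduced a channel with both kinds of error (see also \cite{srwl}). Alice transmits to Bob over a BEC($q$) or BSC($q$), and an adversary Calvin, who snoops on Bob's reception, corrupts up to $pn$ bits. Their adversary is \textit{online}, as in \cite{djls,cjl}, and this restriction keeps $R^*$ out of the problem. For erasures they found the capacity to be $(1-2p)(1-q)$ for $p\leq 1/2$, and they asked what happens without snooping.

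In this paper we ask whether the random noise is itself enough to make the problem tractable, with no causality constraint on Calvin. We change the model of \cite{srl} in two ways:
\begin{itemize}
\item \textbf{Omniscience} - Calvin knows the message and the entire codeword before he acts. At $q=0$ the capacity is therefore $R^*(p)$ for erasures and $R^*(2p)$ for bit-flips.
\item \textbf{General snooping} - Calvin observes the noise on the entire block in advance, through an arbitrary finite memoryless link. No snooping and perfect snooping are the two extreme cases.
\end{itemize}

Our results are the following. Each holds at a fixed noise level $q>0$.
\begin{itemize}
\item For every imperfect link, we find the exact capacity for all sufficiently small $p$, for both erasures and bit-flips (Theorems \ref{thm:Elink} and \ref{thm:Flink}). In this range a memoryless attack that ignores the codeword is optimal.
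\item For erasures with a perfect link, the capacity is $1-q-p\log_2(1/p)+O(p)$ (Theorem \ref{thm:Eperfect}). Any positive rate of random erasures thus closes the factor of two, in favor of the GV bound.
\item For bit-flips with a perfect link and $q_0\leq q<1/2$, the capacity is $1-h_2(q+2p)+O(p^2)$ (Theorem \ref{thm:slope}). To first order, one adversarial flip costs exactly as much as two random flips. Here $q_0$ is an absolute constant, which our proof places close to $1/2$.
\item With a perfect link, both capacities vanish quadratically at their cut-off points, with no logarithmic factor (Theorems \ref{thm:Eperfect} and \ref{thm:Fperfect}).
\end{itemize}
We do not obtain the exact capacity for a perfect link. For bit-flips, we show that the formula $1-h_2(q+2p)$ holds for all parameters if and only if the GV conjecture is true.

Several ingredients have precedents. Csisz\'ar and K\"orner \cite{ck} bounded the maximal-error capacity of an arbitrarily varying channel from below by the minimum of a Shannon-type and a GV-type rate. Our achievable rates have the same form. Their proof combines list decoding with a sharp threshold, as Pernice, Sprumont and Wootters \cite{psw} do for purely random errors. Dey, Jaggi and Langberg \cite{djl} showed that an adversary with a sufficiently noisy view of the \textit{codeword} is no better than a blind one, whereas our adversary sees the codeword exactly. Our converses for the perfect link begin with the Bassalygo--Elias averaging argument \cite{bassalygo}. The main new tool is a coupling of two noise sequences (Lemma \ref{lem:coupling}). Its analysis borrows the use of two replicas from Lata{\l}a's argument for spin glasses \cite[Sec.~1.4]{talagrand}.

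Related achievability results include Forney's analysis of decoding with a margin \cite{forney}, the random puncturing of low-bias codes \cite{gm}, and the decoding of Reed--Solomon codes from a mixture of random and adversarial errors \cite{bcdz}.

\section{Channel Models}

Alice sends $\bx\in\{0,1\}^n$. The noise $\bnu=(\nu_1,\ldots,\nu_n)$ is i.i.d.\ Ber($q$) and independent of $\bx$. In the erasure model, $0<q<1$, and position $i$ is erased if $\nu_i=1$ or if Calvin attacks it. In the bit-flip model, $0<q<1/2$, and Bob receives $x_i\oplus\nu_i$, flipped once more if Calvin attacks position $i$. Calvin may attack at most $pn$ positions.

The \textit{snooping link} is a memoryless channel with a finite output alphabet, which maps $\nu_i$ to $v_i$. Calvin chooses his attack as a function of the code, the message, $\bx$ and $\bv=(v_1,\ldots,v_n)$. Write $V$ for a generic link output, discard outputs of probability zero, and set
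\[
q_v=P(\nu_i=1\mid v_i=v),\qquad q_{\min}=\min_v q_v .
\]
The link is \textit{perfect} if $q_v\in\{0,1\}$ for every $v$, and \textit{imperfect} otherwise. A perfect link shows Calvin exactly what Bob would receive in the absence of an attack. No snooping corresponds to $q_v\equiv q$.

\textit{Notation and Definitions:} A code of rate $R$ has $2^{\lceil nR\rceil}$ messages, a possibly stochastic encoder and a deterministic decoder. There is no common randomness and no feedback to Alice. As in \cite{srl}, the error probability $P_e$ is maximized over messages and over Calvin's strategies. A rate is achievable if $P_e\to0$ along some sequence of codes. The capacities for the link under discussion are denoted $C^E(p,q)$ for erasures and $C^F(p,q)$ for bit-flips.

The binary entropy $h_2$ is in bits, and the binary divergence $D(\cdot\|\cdot)$ is in nats. We identify binary vectors with their supports. The number of unerased positions of $\by$ at which $\bx$ and $\by$ differ is $\Delta(\bx,\by)$, and $\Delta(\mathcal W,\by)=\min_{\bx\in\mathcal W}\Delta(\bx,\by)$. Let $\mathcal M_p$ be the set of \textit{memoryless attacks}, that is, functions $f(v)\in[0,1]$ with $\E f(V)\leq p$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $q$. We use the fact that $R^*$ is continuous \cite{manin}.

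\section{Results for Erasures}

The GV rate on the positions that survive a BEC($q$) is
\[
G(p,q)=(1-q)\left(1-h_2\left(\frac{p}{1-q}\right)\right)
\]
for $p\leq(1-q)/2$. We set $G(p,q)=0$ for larger $p$.

\subsection{General Snooping Links}

\begin{theorem}\label{thm:Elink}
Let $s=q+\max_{f\in\mathcal M_p}\E[f(V)(1-q_V)]$ and $q_*=P(q_V=1)$. For every link,
\begin{equation}\label{eq:Elink}
\min\{1-s,\;G(p,q_*)\}\leq C^E(p,q)\leq 1-s .
\end{equation}
If the link is imperfect, there is a $p_0>0$, depending on $q$ and the link, such that
\[
C^E(p,q)=1-q-p(1-q_{\min})\qquad\text{for }0\leq p\leq p_0 .
\]
\end{theorem}

\begin{rem}
Without snooping, the capacity is $(1-p)(1-q)$ whenever $p\leq1/2$ and $(1-p)(1-q)\leq1-h_2(p)$. For such $p>0$, an omniscient adversary who cannot snoop is strictly weaker than the online snooping adversary of \cite{srl}.
\end{rem}

The following lemma takes the place of a union bound over exponentially many codewords.

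\begin{lemma}\label{lem:hidden}
Let $\bY$ have $n$ independent coordinates, let $\mathcal W$ be a finite family of binary words, and let $\eta>0$. Put $\gamma=e^{-\eta^2n/2}$, and let $L$ be a positive integer with $(L+1)\gamma<1/2$. Suppose that
\begin{enumerate}
\item $P(\Delta(\bx',\bY)\leq rn)\leq\zeta$ for each $\bx'\in\mathcal W$;
\item with probability at least $1/2$, at most $L$ members of $\mathcal W$ satisfy $\Delta(\bx',\bY)\leq(r+\eta)n$.
\end{enumerate}
Then $P(\Delta(\mathcal W,\bY)\leq rn)\leq(L+1)(\zeta+\gamma)$.
\end{lemma}

\begin{proof}
Suppose not. Form a group $\mathcal W_1$ by adding words one at a time until $P(\Delta(\mathcal W_1,\bY)\leq rn)$ first exceeds $\gamma$. This probability is then at most $\zeta+\gamma$. Repeating with the remaining words gives $L+1$ disjoint groups of this kind.

Changing one coordinate of $\bY$ changes $\Delta(\mathcal W_j,\bY)$ by at most $1$. By McDiarmid's inequality \cite{mcdiarmid}, a deviation of $\eta n/2$ from the mean in a given direction has probability at most $\gamma$. Hence the mean is less than $(r+\eta/2)n$, and so $P(\Delta(\mathcal W_j,\bY)>(r+\eta)n)\leq\gamma$. With probability above $1/2$, all $L+1$ groups have a member within $(r+\eta)n$ of $\bY$. This contradicts the second hypothesis.
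\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Elink}]
\textbf{Converse:} Let $f$ attain the maximum. Calvin erases position $i$ independently with probability $(1-\eta)f(v_i)$, stopping if his budget runs out. He runs out with probability $o(1)$. Apart from this event, the channel is a BEC whose erasure probability tends to $s$ as $\eta\to0$.

\textbf{Achievability:} Let $R>0$ be below the left side of \eqref{eq:Elink}, and let $\eta>0$ be small. Take a linear code with a uniformly random generator matrix.

We first bound list sizes, following Zyablov and Pinsker \cite{zp}. Fix at most $3^n$ subsets of $\{0,1\}^n$, each of density at most $2^{-n(R+\eta)}$, and let $\ell=\lceil2/\eta\rceil$. The probability that some $\ell$ linearly independent messages are all mapped into one of these subsets is at most $3^n2^{\ell(1-\eta n)}=o(1)$. Any $L=2^\ell$ messages include $\ell$ independent ones. So with probability $1-o(1)$, each subset contains the codewords of at most $L$ messages. We apply this to the sets $\{\bx':\Delta(\bx',\by)\leq\eta n\}$, where $\by$ has at most $(s+\eta)n$ erasures. Their density is at most $2^{-n(1-s-\eta-h_2(\eta))}$.

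Call $\bv$ \textit{typical} if its type is within $n^{-1/3}$ of the law of $V$. Call it \textit{good} if, in addition, the codeword of every nonzero message has weight above $(p+\eta)n$ on $\{i:q_{v_i}<1\}$. Over the choice of code, a typical $\bv$ fails to be good with probability at most $2^{n(R-G(p+\eta,q_*)+o(1))}=o(1)$. We may therefore fix a code that has the list property and for which $\bv$ is good with probability $1-o(1)$.

Bob outputs the unique message whose codeword agrees with all unerased positions, if there is one. Condition on the message, on a good $\bv$, and on Calvin's attack. The coordinates of Bob's word $\bY$ are then independent. The expected number of erasures is at most $(s+o(1))n$, so the second hypothesis of Lemma \ref{lem:hidden} holds with $r=0$ and $\mathcal W$ the incorrect codewords. Each incorrect codeword differs from $\bx$ in at least $\eta n$ unattacked positions with $q_{v_i}<1$. The first hypothesis thus holds with $\zeta=(\max\{q_v:q_v<1\})^{\eta n}$. The conditional error probability is $o(1)$, uniformly in the conditioning.

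Finally, $q=\E q_V>q_*$ for an imperfect link. Hence $G(p,q_*)>1-q\geq1-s$ for small $p$. When $p\leq P(q_V=q_{\min})$, we also have $s=q+p(1-q_{\min})$.
\end{proof}

\subsection{Perfect Snooping}

\begin{theorem}\label{thm:Eperfect}
Let the link be perfect, and put $\delta=p/(1-q)$. If $0<\delta\leq q$ and $\delta<1/2$, then
\begin{equation}\label{eq:Eperfect}
G(p,q)\leq C^E(p,q)\leq\frac{G(p,q)}{1-\delta}.
\end{equation}
If $q<\delta<1/2$, then $G(p,q)\leq C^E(p,q)\leq1-h_2(a)$, where $a\in(q,1/2)$ solves $(1-a)(2a-q)=p$. Consequently, for every $q\in(0,1)$,
\[
C^E(p,q)=
\begin{cases}
1-q-p\log_2(1/p)+O(p)&\text{as }p\to0,\\
\Theta\big((1/2-\delta)^2\big)&\text{as }\delta\uparrow1/2,\\
0&\text{for }\delta\geq1/2.
\end{cases}
\]
\end{theorem}

\begin{rem}
The Bassalygo--Elias argument finds two codewords at distance $an$ from a common center. Confusing them by erasures costs about $2an$ when $a$ is small. In the attack below, the positions where the transmitted word differs from the center are among the \textit{random} erasures. Calvin pays only for the other half, and this removes the factor of two.
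\end{rem}

We first set up a lemma that is used for both channels. Consider a sequence of codes of rate $R$ with $P_e\to0$ under a perfect link. For a codeword $\bx$ of message $u$, call $(\bx,\bnu)$ \textit{safe} if Bob outputs $u$ under every attack within the budget. Calvin can cause an error whenever the pair is not safe. Each message therefore has a codeword that is safe with probability at least $1-P_e$. We keep one such codeword per message. These codewords are distinct once $P_e<1/2$.

\begin{lemma}\label{lem:center}
Fix $b\in[0,1)$ and $a\in(0,1/2)$. Let $E_0\subseteq[n]$ contain each position independently with probability $b$, and let $F$ contain each remaining position independently with probability $a$. Suppose that a randomized rule turns $(E_0,F)$ into an i.i.d.\ Ber($q$) sequence $\bnu$.

Then there exist a set $E_0$ with $n'=n-|E_0|=(1-b)n+o(n)$, an integer $k=an'+o(n)$, a binary word $\by$ on $[n]\setminus E_0$, and a list of at least
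\[
2^{n[R-(1-b)(1-h_2(a))-o(1)]}
\]
codewords with the following properties. For each listed $\bx$, the set $F(\bx)=\{i\notin E_0:x_i\neq y_i\}$ has size $k$. Moreover, $(\bx,\bnu)$ is safe with probability at least $0.9$ when the rule is applied to $(E_0,F(\bx))$.
\end{lemma}

\begin{proof}
Draw $\bx$ uniformly from the retained codewords, independently of $(E_0,F)$. Call $(\bx,E_0,F)$ good if the conditional probability of safety is at least $0.9$. By Markov's inequality, the triple is good with probability at least $1-10P_e$. So there are values of $E_0$ and $k=|F|$, of the stated sizes, given which it is good with probability at least $1/2$. This gives at least $2^{nR-1}\binom{n'}{k}$ good pairs $(\bx,F)$. Map each pair to the restriction of $\bx\oplus F$ to $[n]\setminus E_0$, and let $\by$ be the most frequent of the $2^{n'}$ possible images.
\end{proof}

We also use Plotkin's count. By the Cauchy--Schwarz inequality, among any $M\geq2$ subsets of size $k$ of an $n'$-set, some two intersect in at least $k^2/n'-k/(M-1)$ points. Hence, if $R>(1-b)(1-h_2(a))$, the list contains $\bx\neq\bx'$ whose sets $F=F(\bx)$ and $F'=F(\bx')$ satisfy
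\begin{equation}\label{eq:plotkin}
|F\setminus F'|=|F'\setminus F|\leq(1-b)a(1-a)n+o(n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:Eperfect}]
\textbf{Converse:} Choose $a$, $b$ and $\phi\in(0,1]$ with $b+(1-b)a\phi=q$. Let $T$ contain each position independently with probability $\phi$, and use the rule $\bnu=E_0\cup(F\cap T)$. We claim that
\begin{equation}\label{eq:family}
p>(2-\phi)(1-b)a(1-a)\quad\Longrightarrow\quad C^E(p,q)\leq(1-b)(1-h_2(a)).
\end{equation}
Suppose a larger rate is achievable, and take $\bx,\bx'$ as in \eqref{eq:plotkin}. Generate their noise sequences $\bnu,\bnu'$ from the same $T$. Both pairs are safe with probability at least $0.8$. Put
\[
E=E_0\cup(F\triangle F')\cup(F\cap F'\cap T).
\]
This set contains both $\bnu$ and $\bnu'$, and the words $\bx,\bx'$ agree outside it. Also
\[
E\setminus\bnu=(F'\setminus F)\cup\big((F\setminus F')\setminus T\big).
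\]
With probability $1-o(1)$, this difference has size $(2-\phi)|F\setminus F'|+o(n)\leq pn$, and so does $E\setminus\bnu'$. Calvin can then extend either erasure pattern to $E$. Bob sees the same word in the two cases, so the pairs cannot both be safe. This proves \eqref{eq:family}.

For $\delta\leq q$, take $a<\delta$, $\phi=1$ and $1-b=(1-q)/(1-a)$. The hypothesis of \eqref{eq:family} becomes $p>(1-q)a$, which holds. Letting $a\uparrow\delta$ gives the upper bound in \eqref{eq:Eperfect}.

For $\delta>q$, take $b=0$ and $\phi=q/a$. The hypothesis becomes $p>(1-a)(2a-q)$. As $a$ runs from $q$ to $1/2$, the right side increases from $q(1-q)$ to $(1-q)/2$. This gives the second upper bound.

\textbf{Achievability:} For a perfect link and $\delta<1/2$, Theorem \ref{thm:Elink} has $q_*=q$ and $1-s=(1-q)(1-\delta)\geq G(p,q)$.

It remains to read off the asymptotics. As $p\to0$, both sides of \eqref{eq:Eperfect} equal $1-q-p\log_2(1/p)+O(p)$. As $\delta\uparrow1/2$, we have $G=\Theta((1/2-\delta)^2)$. If $q\geq1/2$, then \eqref{eq:Eperfect} gives $C^E\leq2G$. If $q<1/2$, write $a=1/2-x$. The equation for $a$ reads $qx+2x^2=(1-q)(1/2-\delta)$, and so $C^E\leq4x^2\leq4(1/2-\delta)^2/q^2$. Since capacity is nonincreasing in $p$, it is zero for $\delta\geq1/2$.
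\end{proof}

\section{Results for Bit-Flips}

\subsection{General Snooping Links}

Define
\[
s=q+\max_{f\in\mathcal M_p}\E[f(V)(1-2q_V)],\qquad
\tilde p=\max_{f\in\mathcal M_p}\E\big[f(V)\,|1-2q_V|\big],
\]
\[
R_V(d)=\sup_{\lambda\geq0}\Big\{1-\lambda d-\E\log_2\big(2^{-\lambda q_V}+2^{-\lambda(1-q_V)}\big)\Big\}.
\]

\begin{theorem}\label{thm:Flink}
For every link, if $s<1/2$, then
\begin{equation}\label{eq:Flink}
\min\{1-h_2(s),\;R_V(s+\tilde p)\}\leq C^F(p,q)\leq1-h_2(s).
\end{equation}
If the link is imperfect, there is a $p_0>0$, depending on $q$ and the link, such that
\[
C^F(p,q)=1-h_2\big(q+p(1-2q_{\min})\big)\qquad\text{for }0\leq p\leq p_0 .
\]
\end{theorem}

\begin{rem}
Without snooping, $s=p+q-2pq$, and $R_V(s+\tilde p)=1-h_2(2p)$ for $p\leq1/4$. The capacity is then $1-h_2(p+q-2pq)$ for all $p\leq q/(1+2q)$.
\end{rem}

\begin{proof}
\textbf{Converse:} As in Theorem \ref{thm:Elink}, a memoryless attack produces a BSC with crossover probability arbitrarily close to $s$.

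\textbf{Achievability:} Let $R>0$ be below the left side of \eqref{eq:Flink}, let $\eta>0$ be small, and take a random linear code. As before, with probability $1-o(1)$ every ball of radius $(s+2\eta)n$ contains the codewords of at most $L$ messages, where $L$ is a constant.

Now call a typical $\bv$ good if the codeword $\bc$ of every nonzero message satisfies
\[
\sum_i|c_i-q_{v_i}|>(s+\tilde p+3\eta)n .
\]
For any $\lambda\geq0$, a uniformly random $\bc$ violates this with probability at most
\[
2^{\lambda(s+\tilde p+3\eta)n}\prod_i\frac{2^{-\lambda q_{v_i}}+2^{-\lambda(1-q_{v_i})}}{2}.
\]
Since $R<R_V(s+\tilde p)$, we can choose $\lambda$ and then $\eta$ so that this is $o(2^{-nR})$. Fix a code that has the list property and for which $\bv$ is good with probability $1-o(1)$.

Bob looks for a unique codeword within distance $(s+\eta)n$. Condition on the message, a good $\bv$ and the attack. The expected distance from $\bx$ to $\bY$ is at most $(s+o(1))n$, so $\bx$ passes the test with probability $1-o(1)$.

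In the absence of an attack, the expected distance from $\bx\oplus\bc$ to $\bY$ is $\sum_i|c_i-q_{v_i}|$. A flip at position $i$ changes it by $|1-2q_{v_i}|$, so the whole attack changes it by at most $(\tilde p+o(1))n$. It therefore remains above $(s+2\eta)n$. By Hoeffding's inequality, Lemma \ref{lem:hidden} applies with $r=s+\eta$ and $\zeta=e^{-2\eta^2n}$. This proves \eqref{eq:Flink}.

For the last claim, take $\lambda=\log_2\frac{1-q}{q}$. The function $x\mapsto2^{-\lambda x}+2^{-\lambda(1-x)}$ is strictly convex and equals $1/(1-q)$ at $x=0$ and $x=1$. For an imperfect link, the expression in the definition of $R_V(d)$ therefore exceeds $1-h_2(q)$ at $d=q$, and hence for all $d$ near $q$. For small $p$, the two sides of \eqref{eq:Flink} agree and $s=q+p(1-2q_{\min})$.
\end{proof}

\subsection{Perfect Snooping: Bounds at Every Noise Level}

\begin{theorem}\label{thm:Fperfect}
Let the link be perfect, let $p>0$, and suppose $\delta=q+2p<1/2$. Let $a\in(q,1/2)$ solve $(1-a)(a-q)=p$. Then
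\begin{align}
1-h_2(\delta)\leq C^F(p,q)&\leq1-h_2(a),\label{eq:elias}\\
C^F(p,q)&\leq\frac q\delta\big(1-h_2(\delta)\big)+\frac{2p}{\delta}R^*(\delta).\label{eq:reduction}
\end{align}
For each $q$, the capacity is $\Theta((1/2-\delta)^2)$ as $\delta\uparrow1/2$, and it is zero when $q+2p\geq1/2$. The lower bound in \eqref{eq:elias} is tight for all $p,q>0$ with $q+2p<1/2$ if and only if $R^*=1-h_2$ on $(0,1/2)$.
\end{theorem}

\begin{rem}
Since $a>q+p$, the memoryless bound $1-h_2(q+p)$ is never attained in this range. Together with Theorems \ref{thm:Elink}--\ref{thm:Flink}, this shows for both channels that memoryless attacks are optimal for all small $p$ exactly when the link is imperfect.
\end{rem}

\begin{proof}
\textbf{Converse:} If $(\bx,\bnu)$ and $(\bx',\bnu')$ are safe and belong to different messages, then
\begin{equation}\label{eq:apart}
\Delta(\bx\oplus\bnu,\;\bx'\oplus\bnu')>2\lfloor pn\rfloor .
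\end{equation}
Otherwise Calvin could move both words to a common midpoint.

For any $a\in(q,1/2)$, apply Lemma \ref{lem:center} with $b=0$ and the rule
\begin{equation}\label{eq:rule}
\bnu=F\setminus S,\quad\text{where $S$ contains each element of $F$ independently with probability }1-q/a .
\end{equation}
For a listed word, $\bx\oplus\bnu=\by\oplus S$. The distance in \eqref{eq:apart} is thus $|S\triangle S'|$. If $R>1-h_2(a)$, take the pair in \eqref{eq:plotkin} and use the same coins for $S$ and $S'$ on $F\cap F'$. With probability $1-o(1)$, we get $|S\triangle S'|\leq2(1-a)(a-q)n+o(n)$. This contradicts \eqref{eq:apart} when $p>(1-a)(a-q)$. That expression is increasing on $[q,1/2]$, so the upper bound in \eqref{eq:elias} follows.

For \eqref{eq:reduction}, apply Lemma \ref{lem:center} with flip probability $\delta$, with $b=2p/\delta$, and with the rule $\bnu=F$. This is allowed because $(1-b)\delta=q$. The rule is deterministic, so every listed pair is safe. All the words $\bx\oplus\bnu$ equal $\by$ outside $E_0$. By \eqref{eq:apart}, their restrictions to $E_0$ form a code of relative distance at least $\delta-o(1)$. Hence $R-(1-b)(1-h_2(\delta))\leq bR^*(\delta)$.

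\textbf{Achievability:} For a perfect link, Theorem \ref{thm:Flink} has $s=q+p$, $\tilde p=p$ and $R_V(\delta)=1-h_2(\delta)$.

With $a=1/2-x$, the equation for $a$ reads $qx+x^2=(1/2-\delta)/2$. So $C^F\leq4x^2\leq(1/2-\delta)^2/q^2$, which gives the quadratic law and the cut-off.

If $R^*=1-h_2$, then \eqref{eq:reduction} matches the lower bound. Conversely, codes of relative distance $d>2(p+q)$ have vanishing error probability on this channel, so $R^*(d)\leq C^F(p,q)$. If the lower bound is always tight, letting $q\to0$ and $2p\to d$ gives $R^*(d)\leq1-h_2(d)$.
\end{proof}

\subsection{Perfect Snooping: The Exact Slope for Large $q$}

For small $p$, the bounds \eqref{eq:elias} say that an adversarial flip costs between $1/(1-q)$ and $2$ random flips. When the BSC is noisy enough, the answer is $2$.

\begin{theorem}\label{thm:slope}
There is an absolute constant $q_0<1/2$ such that, for a perfect link and every fixed $q\in[q_0,1/2)$,
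\[
C^F(p,q)=1-h_2(q+2p)+O(p^2)\qquad\text{as }p\to0 .
\]
\end{theorem}

The proof of \eqref{eq:elias} fixes the two codewords before drawing $S$ and $S'$. Calvin can do better, because he may choose the second codeword after seeing the noise. The difficulty is that such a choice tends to make the noise atypical for the second codeword, and Bob need not decode atypical pairs correctly. The next lemma correlates the samples with the codewords while keeping \textit{both} marginal laws exact. It is proved in the appendix.

\begin{lemma}\label{lem:coupling}
There is an absolute constant $t_0\in(0,0.1)$ with the following property. Fix $t\in(0,t_0]$, $\epsilon\in(0,t/10)$ and $\mu>0$. Let $n\to\infty$, with $\alpha=k/n\in[0.4,0.5]$ and $m=\mu n+o(n)$. Let $\mathcal A$ be a family of $k$-subsets of $[n]$ with
\[
\ln|\mathcal A|\geq mD(\alpha+t\|\alpha).
\]
For all large $n$, there are jointly distributed $A\neq A'$ in $\mathcal A$, $S\subseteq A$ and $S'\subseteq A'$ such that
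\begin{enumerate}
\item given $A$, the set $S$ contains each element of $A$ independently with probability $1-e^{-m/k}$, and the same holds for $S'$ given $A'$;
\item $|S\triangle S'|\leq2(1-\alpha-t+\epsilon)m$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:slope}]
Achievability is contained in Theorem \ref{thm:Fperfect}. For the converse, let $q_0=(1-t_0)/2$ and $t=1-2q$. For $a\in(q,1/2)$, put $\mu=a\ln(a/q)$. We claim that
\begin{equation}\label{eq:slopebound}
p>\mu(1-a-t)\quad\Longrightarrow\quad C^F(p,q)\leq1-h_2(a)+\frac{\mu D(a+t\|a)}{\ln2}.
\end{equation}
Suppose a larger rate is achievable. Apply Lemma \ref{lem:center} with $b=0$ and the rule \eqref{eq:rule}. Let $\mathcal A$ consist of the sets $F(\bx)=\bx\oplus\by$ of the listed words, and put $m=k\ln(a/q)$. Then $1-e^{-m/k}=1-q/a$, $\alpha\to a$ and $m/n\to\mu$. The size condition of Lemma \ref{lem:coupling} holds for large $n$.

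Take the coupling from Lemma \ref{lem:coupling} with $\epsilon$ small. By its first property, $S$ and $S'$ each follow the rule \eqref{eq:rule}. The two resulting pairs are therefore both safe with probability at least $0.8$. By its second property, $|S\triangle S'|\leq2\lfloor pn\rfloor$ with probability at least $1/2$. These events intersect, which contradicts \eqref{eq:apart}. This proves \eqref{eq:slopebound}.

Now write $a=q+x$ and $\beta=\log_2\frac{1-q}{q}$. Then
\[
\mu=x+O(x^2),\qquad 1-a-t=q-x,\qquad \frac{D(a+t\|a)}{\ln2}=(1-2q)\beta+O(x).
\]
The hypothesis of \eqref{eq:slopebound} can be met with $x=p/q+O(p^2)$. We obtain
\[
C^F(p,q)\leq1-h_2(q)-x\beta+x(1-2q)\beta+O(x^2)=1-h_2(q)-2p\beta+O(p^2),
\]
which equals $1-h_2(q+2p)+O(p^2)$.
\end{proof}

\section{Conclusion}

Random noise makes an omniscient adversary with a small budget tractable. If he cannot see the noise perfectly, a memoryless attack is optimal and the capacity is known exactly. If he can, the leading term of the rate loss is the GV term, for every BEC and for every sufficiently noisy BSC. The slope for bit-flips with $q<q_0$ remains open. So does the question of whether the error terms in Theorems \ref{thm:Eperfect} and \ref{thm:slope} can be removed, making the GV rate exact on an interval of budgets.

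\appendices
\section{Proof of Lemma \ref{lem:coupling}}

Throughout, $K$ denotes an absolute constant that may change from line to line, and $t_0$ is chosen small in terms of these constants. Terms $o(\cdot)$ refer to $n\to\infty$ with $t,\epsilon,\mu$ fixed. They are uniform in the step index $j$ introduced below.

\textbf{Choice of the Pair}: Define the \textit{overlap}
\[
\langle A,A'\rangle=\frac{|A\cap A'|}{k}-\alpha=\frac1k\sum_{i=1}^n(\ind_A(i)-\alpha)(\ind_{A'}(i)-\alpha).
\]
It is a positive semidefinite kernel, is at most $1$, and takes at most $n+1$ values.

Suppose two distinct members of $\mathcal A$ have overlap at least $t$. Take them as $A,A'$, and sample $S,S'$ with common coins on $A\cap A'$. Then $|S\triangle S'|$ is binomial with mean at most $2(1-\alpha-t)m$, and the lemma follows. We therefore assume that distinct members have overlap below $t$.

For each overlap value $s>-1/n$, let $H_s$ be the graph on $\mathcal A$ that joins distinct sets with overlap $s$. Let $d_s$ be the largest minimum degree of a nonempty subgraph of $H_s$. By repeatedly deleting a vertex of least degree, we see that any vertex set $\Gamma$ spans at most $d_s|\Gamma|$ edges of $H_s$.

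The sum of the overlaps over all ordered pairs is nonnegative. Hence at least $|\mathcal A|^2/(n+1)$ ordered pairs have overlap above $-1/n$. Since $|\mathcal A|$ is exponentially large, some $d_s$ is at least $|\mathcal A|e^{-o(n)}$. Choose $r$ to maximize $d_se^{tms}$ over $s$, and put $d=d_r$. Then $-1/n<r<t$ and
\begin{equation}\label{eq:extremal}
d\geq|\mathcal A|e^{-tmr-o(n)},\qquad d_s\leq d\,e^{-tm(s-r)}\quad\text{for all }s>-1/n .
\end{equation}
Take a subgraph of $H_r$ with minimum degree $d$, and let $(A,A')$ be a uniformly random ordered edge of it. Given $A$, the set $A'$ is uniform on a neighborhood $\Gamma(A)$ of size at least $d$. The same holds with the roles exchanged.

Set
\[
\rho=r+\epsilon,\qquad\theta=t-\rho/2 .
\]
For large $n$, we have $\epsilon/2\leq\rho\leq1.1t$, $|r|\leq\rho$ and $0.45t\leq\theta\leq t$. The derivative of $D(\alpha+x\|\alpha)$ in $x\geq0$ is at least $4x$. Therefore
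\[
D(\alpha+t\|\alpha)-D(\alpha+\theta\|\alpha)\geq2(t^2-\theta^2)\geq1.45\,t\rho .
\]
Together with \eqref{eq:extremal}, this gives, for large $n$,
\begin{equation}\label{eq:degree}
\ln d\geq m\big[D(\alpha+\theta\|\alpha)+0.4\,t\rho\big].
\end{equation}

\textbf{The Sampling Process}: Let $N=\lfloor m^2\rfloor$ and $\eta=1/(\alpha m)$. At step $j+1$, for $j\geq0$, draw $I_{j+1}$ uniformly from $[n]$ and $\xi_{j+1}$ uniformly from $(0,1)$, independently of each other and of the past. The two sides \textit{accept} the position $I_{j+1}$ according to the indicators
\[
B_{j+1}=\ind\{\xi_{j+1}\leq\eta g_j(I_{j+1})\},\qquad
B'_{j+1}=\ind\{\xi_{j+1}\leq\eta g'_j(I_{j+1})\}.
\]
The intensity $g_j$ is zero outside $A$, and $g'_j$ is zero outside $A'$. On $A$ we would like to use the \textit{ideal} intensity
\[
g^\circ(i)=1+\theta\varphi_{A'}(i),\qquad\varphi_{A'}(i)=\frac{\ind_{A'}(i)-\alpha}{\alpha(1-\alpha)},
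\]
which favors $A\cap A'$. It has to be corrected to make the marginals exact.

The \textit{view} of the first side is $\mathcal F_j=(A,I_1,B_1,\ldots,I_j,B_j)$. The view $\mathcal F'_j$ is defined in the same way from $A'$ and the $B'_l$. Let $\mathcal L_j$ be the event, specified below, that the process is \textit{live} after $j$ steps. The event $\mathcal L_0$ is certain. Define
\[
\pi_j(i)=P(i\in A'\mid\mathcal F_j,\mathcal L_j),\qquad
\pi'_j(i)=P(i\in A\mid\mathcal F'_j,\mathcal L_j),
\]
and let $\psi_j(i)$ be the indicator that both are at most $3/4$. If $j<N$ and $\mathcal L_j$ holds, put
\begin{equation}\label{eq:intensity}
g_j(i)=
\begin{cases}
1+\dfrac\theta\alpha\psi_j(i),&i\in A\cap A',\\[2ex]
1-\dfrac\theta\alpha\cdot\dfrac{\E[\psi_j(i)\ind_{A'}(i)\mid\mathcal F_j,\mathcal L_j]}{1-\pi_j(i)},&i\in A\setminus A',
\end{cases}
\end{equation}
and define $g'_j$ symmetrically. Otherwise put $g_j=\ind_A$ and $g'_j=\ind_{A'}$.

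In the second line of \eqref{eq:intensity}, the denominator is almost surely positive. The last quotient is zero if $\pi_j(i)>3/4$ and is at most $3$ otherwise. Thus $|g_j-1|\leq Kt$ on $A$. Also $g_j=g'_j$ on $A\cap A'$, so the two sides always make the same decision there.

Let $\Lambda_j$ be the sum, over those steps $l\leq j$ that start live, of the log-likelihood ratio of $B_l$ under Ber($\eta g_{l-1}(I_l)$) against Ber($\eta g^\circ(I_l)$). Steps with $I_l\notin A$ contribute zero. Define $\Lambda'_j$ symmetrically, and let
\[
\mathcal L_j=\big\{\max(\Lambda_l,\Lambda'_l)\leq t\rho m/10\ \text{ for all }l\leq j\big\}.
\]
The quantities used at step $j+1$ depend only on the first $j$ steps and their law, so the process is well defined.

Averaging \eqref{eq:intensity} gives $\E[g_j(i)\mid\mathcal F_j,\mathcal L_j]=1$ for $i\in A$. The intensity is also $1$ off $\mathcal L_j$. Hence, given $A$, the pairs $(I_j,B_j)$ are i.i.d.: the position is uniform, and it is accepted with probability $\eta$ if it lies in $A$. Call this law $P_0$.

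Let $N^*$ be an independent Poisson variable with mean $m^2$. Let $S$ and $S'$ be the sets of positions accepted by the two sides in the first $N^*$ steps. Given $A$, the elements of $A$ are accepted independent Poisson numbers of times, each with mean $m^2\eta/n=m/k$. By symmetry, the same holds for $A'$. This proves the first property of the lemma.

\textbf{The Posterior Is Nearly Unbiased}: We show that for large $n$ and all $j\leq N$,
\begin{equation}\label{eq:variance}
\E\Big[\ind_{\mathcal L_j}\frac1k\sum_{i\in A}(\pi_j(i)-\alpha)^2\Big]\leq11\rho .
\end{equation}
The corresponding bound for the other side follows by symmetry.

For $X\in\Gamma(A)$, the likelihood ratio against $P_0$ of the ideal process with partner $X$ is
\[
L(X)=\prod_{l\leq j:\,I_l\in A}\Big(1+\theta\varphi_X(I_l)\frac{B_l-\eta}{1-\eta}\Big).
\]
Factor the probability of a history step by step, revealing $I_l$, then $B_l$, then $B'_l$. On $\mathcal L_j$, the product of the factors for the $B_l$ is at most $e^{t\rho m/10}$ times its ideal value. The product of the factors for the $B'_l$ sums to at most $1$ over the sequences $(B'_l)$. Writing $Z=P(\mathcal L_j\mid\mathcal F_j)$, we obtain
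\begin{equation}\label{eq:posterior}
P(A'=X\mid\mathcal F_j,\mathcal L_j)\leq\frac{e^{t\rho m/10}L(X)}{|\Gamma(A)|\,Z}.
\end{equation}
Note that $P(\mathcal L_j,\,Z<1/n)\leq1/n$.

On $\mathcal L_j$, draw $A''$ from this posterior, independently of $A'$ given the view. Put
\[
\sigma=\langle A',A''\rangle,\qquad
w=\frac1k\sum_{i\in A}(\ind_{A'}(i)-\alpha)(\ind_{A''}(i)-\alpha).
\]
The left side of \eqref{eq:variance} equals $\E[\ind_{\mathcal L_j}w]$. We bound it in three steps.

\textit{Step 1: the two replicas differ.} Let $W$ count the acceptances of the first side up to step $j$, and let $U$ count those that lie in $A'$. Using $\ln(1+x)\leq x$ on the steps with $B_l=0$,
\[
\ln L(A')\leq U\ln\Big(1+\frac\theta\alpha\Big)+(W-U)\ln\Big(1-\frac{\theta}{1-\alpha}\Big)
-\frac{\theta\eta}{1-\eta}\sum_{l\leq j:\,I_l\in A}(1-B_l)\varphi_{A'}(I_l).
\]
For fixed $W$, the first two terms increase with $U$. Moreover $U\leq U^\circ_j$, where $U^\circ_j$ counts the steps $l\leq j$ with $I_l\in A\cap A'$ and $\xi_l\leq\eta(1+\theta/\alpha)$.

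Put $\tau=j/m^2\leq1$. Both $W$ and $U^\circ_j$ are binomial. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:counts}
W=\tau m+o(m),\qquad U^\circ_j=\tau m(\alpha+r)(1+\theta/\alpha)+o(m).
\end{equation}
Given $(A,A')$, the variables $\ind_A(I_l)\varphi_{A'}(I_l)$ are i.i.d.\ and bounded, with mean $r/(1-\alpha)$. Omitting the $W$ accepted steps changes their sum by $O(m)$. So, with probability $1-o(1)$, the last term in the bound on $\ln L(A')$ is $-\tau m\theta r/(\alpha(1-\alpha))+o(m)$. It follows that
\[
\frac{\ln L(A')}{m}\leq\tau\left[D(\alpha+\theta\|\alpha)
+r\Big(1+\frac\theta\alpha\Big)\ln\frac{1+\theta/\alpha}{1-\theta/(1-\alpha)}-\frac{r\theta}{\alpha(1-\alpha)}\right]+o(1).
\]
The two terms containing $r$ cancel to first order in $\theta$. Hence the right side is at most $D(\alpha+\theta\|\alpha)+Kt^2\rho$.

When also $Z\geq1/n$, the bounds \eqref{eq:degree} and \eqref{eq:posterior} show that the posterior mass of the true $A'$ is at most $ne^{-(0.3-Kt)t\rho m}$. Therefore
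\begin{equation}\label{eq:diagonal}
P(\mathcal L_j,\;A''=A')=o(1).
\end{equation}

\textit{Step 2: large overlaps are rare.} For fixed sets $A,A',A''$, a direct computation gives
\[
\E_{P_0}[L(A')L(A'')]=\Big(1+\frac{\theta^2\eta}{1-\eta}\cdot\frac{w}{\alpha(1-\alpha)^2}\Big)^{j}\leq e^{Kt^2m\max(w,0)}.
\]
By \eqref{eq:extremal}, the fraction of ordered pairs in $\Gamma(A)$ that are distinct and have overlap $s>0$ is at most $2d_s/d\leq2e^{-tm(s-r)}$. Apply \eqref{eq:posterior} to both replicas, and multiply by the probability $Z$ of being live given the view. This yields
\[
P\big(\mathcal L_j,\;Z\geq1/n,\;A'\neq A'',\;\sigma>2\rho,\;w\leq2\sigma\big)
\leq n\,e^{t\rho m/5}\sum_{s>2\rho}2e^{-tm(s-r)+Kt^2ms}.
\]
The sum has at most $n+1$ terms, and $s-r\geq s/2$ in each. If $Kt\leq1/4$, each term is at most $2e^{-t\rho m/2}$. The probability is thus $o(1)$. Combining this with \eqref{eq:diagonal},
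\begin{equation}\label{eq:dichotomy}
P\big(\mathcal L_j,\;\sigma>\max(2\rho,\,w/2)\big)=o(1).
\end{equation}

\textit{Step 3: positivity.} Given $A$, both $w$ and $\sigma-w$ are positive semidefinite kernels in $(A',A'')$, since they are inner products over $A$ and over its complement. The function
\[
e^{\sigma/\rho}-e^{w/\rho}=e^{w/\rho}\big(e^{(\sigma-w)/\rho}-1\big)
\]
is a power series in these two kernels with nonnegative coefficients. By the Schur product theorem it is positive semidefinite. Its expectation at two conditionally i.i.d.\ arguments is therefore nonnegative.

Let $Q=\E[\ind_{\mathcal L_j}e^{w/\rho}]$. Using \eqref{eq:dichotomy}, the bound $e^{\sigma/\rho}\leq e^{2/\epsilon}$ and the Cauchy--Schwarz inequality,
\[
Q\leq\E[\ind_{\mathcal L_j}e^{\sigma/\rho}]\leq e^2+\E[\ind_{\mathcal L_j}e^{w/(2\rho)}]+o(1)\leq e^2+\sqrt Q+o(1).
\]
Hence $Q\leq11$ for large $n$. Since $w/\rho\leq e^{w/\rho}$, this proves \eqref{eq:variance}.

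\textbf{The Process Stays Live}: Since $\alpha\leq1/2$, we have
\[
1-\psi_j(i)\leq16(\pi_j(i)-\alpha)^2+16(\pi'_j(i)-\alpha)^2 .
\]
So \eqref{eq:variance} gives
\begin{equation}\label{eq:psi}
\E\Big[\ind_{\mathcal L_j}\frac1k\sum_{i\in A\cap A'}(1-\psi_j(i))\Big]\leq K\rho .
\end{equation}

We now compare $g_j$ with $g^\circ$ on $\mathcal L_j$, for $j<N$. On $A\cap A'$, we have $|g_j-g^\circ|\leq Kt(1-\psi_j)$. For $i\in A$, put
\[
e_j(i)=\E[(1-\psi_j(i))\ind_{A'}(i)\mid\mathcal F_j,\mathcal L_j].
\]
For $i\in A\setminus A'$ with $\pi_j(i)\leq3/4$,
\[
g_j(i)-g^\circ(i)=\frac{\theta}{\alpha(1-\pi_j(i))}\Big(\frac{\alpha-\pi_j(i)}{1-\alpha}+e_j(i)\Big).
\]
If instead $\pi_j(i)>3/4$, the difference is $\theta/(1-\alpha)$. In both cases its absolute value is at most $Kt(|\pi_j(i)-\alpha|+e_j(i))$.

We have $e_j^2\leq e_j$, and $\E[\ind_{\mathcal L_j}\frac1k\sum_{i\in A}e_j(i)]$ equals the left side of \eqref{eq:psi}. Therefore
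\[
\E\Big[\ind_{\mathcal L_j}\frac1k\sum_{i\in A}(g_j(i)-g^\circ(i))^2\Big]\leq Kt^2\rho .
\]
The chi-square bound on divergence gives $D(\eta g_j\|\eta g^\circ)\leq K\eta(g_j-g^\circ)^2$. Summing over the steps and using $N\eta\alpha\leq m$, we get $\E\Lambda_N\leq Kt^2\rho m$.

As $\Lambda_N$ is a stopped log-likelihood ratio, $\E e^{-\Lambda_N}=1$. Its negative part thus has mean at most $1$. If the process stops being live, then $\Lambda_N$ or $\Lambda'_N$ exceeds $t\rho m/10$. Markov's inequality, applied to the positive parts, gives
\begin{equation}\label{eq:live}
P(\mathcal L_N)\geq1-Kt-o(1).
\end{equation}

\textbf{Counting the Common Samples}: Call a step \textit{dropped} if it starts live and is counted by $U^\circ_N$, but is not accepted. By \eqref{eq:psi}, the expected number of dropped steps is at most $Kt\rho m$. With probability at least $1-Kt$, there are at most $\rho m/4$ of them.

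By \eqref{eq:counts} and the identity $\theta+r=t+\rho/2-\epsilon$, with probability $1-o(1)$ we have
\[
U^\circ_N\geq(\alpha+t+\rho/2-\epsilon)m-o(m),
\]
and each side accepts $m+o(m)$ times in the first $N$ steps. Suppose that these events and $\mathcal L_N$ all hold. Then at least $(\alpha+t+\rho/4-\epsilon)m-o(m)$ of the first $N$ steps are accepted by both sides. Each side therefore accepts alone at most $(1-\alpha-t+\epsilon-\rho/4)m+o(m)$ times in those steps.

The expected number of acceptances after step $N$ and up to step $N^*$ is at most $2\eta\alpha\,\E|N^*-N|=O(1)$. Every element of $S\triangle S'$ comes from a step accepted by only one side. Hence
\[
|S\triangle S'|\leq2(1-\alpha-t+\epsilon)m
\]
with probability at least $1-Kt-o(1)$, by \eqref{eq:live}. This probability exceeds $1/2$ when $t_0$ is small enough and $n$ is large, which proves the second property of the lemma. \hfill$\square$

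\end{document}
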